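\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\smin}[1]{S_{#1}^{\min}}
\newcommand{\sreg}[1]{S_{#1}^{\mathrm{reg}}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\title{Total failure of weak additivity at R\'enyi orders below one}
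\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that at every R\'enyi order $0\le p<1$, arbitrarily many uses of a
quantum channel can have almost the same minimum output entropy as one use.
For fixed $k\ge2$, $p_0<1$ and $\varepsilon>0$, we construct real channels
$\Phi$ on $O(s)$ input and output qubits, with $s$ arbitrarily large, such that
\[
 (1-\varepsilon)s\le\smin p(\Phi)\le\smin p(\Phi^{\otimes k})\le s
 \qquad(0\le p\le p_0).
\]
We also obtain one sequence of channels whose single-use entropy diverges at
every order below one while its regularized entropy tends to zero. Thus weak
additivity, recently proved for all $p>1$, fails for all $p<1$. The channels
are given by kernels of random nilpotent operators on two fermionic systems,
and the single-use bound comes from a Haagerup-type inequality for commuting
and anticommuting operators. We further prove that the R\'enyi version of
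Hastings's two-letter conjecture fails at every non-integer order $p>1$.
Together with the known positive result, this shows that for $p\ne1$ the
conjecture holds exactly at $p=2,3,\ldots,\infty$. We do not settle weak
additivity for the von Neumann entropy.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Entangled inputs can lower the output entropy of several channel uses below
what product inputs achieve. This was shown for R\'enyi orders $p>1$ by Hayden
and Winter~\cite{HW}, for $p$ near zero by Cubitt et al.~\cite{CHLMW}, and for
the von Neumann entropy by Hastings~\cite{Hastings}. Wang~\cite{Wang} proved
that the von Neumann gap can grow linearly with the number of output qubits.
Each of these constructions compares one use with two. Two uses never have
less minimum output entropy than one, so such a construction can save at most
half of the entropy per use.

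This leaves the question of how much \emph{many} uses can save. Hastings
conjectured that nothing more is gained once a channel has been paired with
its complex conjugate~\cite{Hastings}. For $p>1$, Montanaro asked the weaker
question of whether a fixed fraction of the entropy always
survives~\cite{Montanaro}. We study both questions as functions of the
R\'enyi order.

All spaces are finite-dimensional, and $\log=\log_2$. For a state $\rho$ let
$S_p(\rho)=(1-p)^{-1}\log\Tr\rho^p$. The limiting cases are
$S_0=\log\operatorname{rank}$, the von Neumann entropy $S_1$, and
$S_\infty(\rho)=-\log\norm\rho$. For a channel $\Phi$ put
\begin{equation}
 \smin p(\Phi)=\min_\rho S_p(\Phi(\rho)),\qquad
 \sreg p(\Phi)=\lim_{k\to\infty}\frac{\smin p(\Phi^{\otimes k})}{k}
 =\inf_{k\ge1}\frac{\smin p(\Phi^{\otimes k})}{k}.
 \label{eq:def}
\end{equation}
The minimum is attained on a pure input. The conjugate channel is
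$\overline\Phi(X)=\overline{\Phi(\overline X)}$, and $\Phi$ is \emph{real} if
$\overline\Phi=\Phi$. We say that \emph{weak additivity} holds at order $p$ if
there is $\alpha_p>0$ such that
\begin{equation}
 \sreg p(\Phi)\ge\alpha_p\,\smin p(\Phi)\quad\text{for every channel }\Phi.
 \label{eq:weak}
\end{equation}
We say that the \emph{two-letter property} holds at order $p$ if
\begin{equation}
 \smin p\bigl((\Phi\otimes\overline\Phi)^{\otimes k}\bigr)
 =k\,\smin p(\Phi\otimes\overline\Phi)\quad\text{for every $\Phi$ and every }k.
 \label{eq:two}
\end{equation}
A recent paper~\cite[Section~3.3]{CP} proves \eqref{eq:weak} for every $p>1$.
For $p\in\{2,3,\ldots\}\cup\{\infty\}$ it also proves \eqref{eq:two}, with
$\alpha_p=1/2$. We show that below order one neither statement survives, and
that above order one the restriction to integers in \eqref{eq:two} is
necessary.

\paragraph{Our approach.}
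A subspace $\mathcal S\subset B\otimes E$ defines a channel by discarding $E$.
We need every vector of $\mathcal S$ to be highly entangled, while one vector
of $\mathcal S^{\otimes k}$ has small Schmidt rank.

We take $\mathcal S$ to be the kernel of
\[
 Q=\sum_{c=1}^mX_c\otimes Y_c,
\]
where $X_c$ and $Y_c$ are homogeneous polynomials in fermionic annihilation
operators, of degrees $r$ and $r+1$. One family commutes and the other
anticommutes, so $Q^2=0$. Applying $Q$ to a product of two completely filled
states gives a vector of Schmidt rank at most $m$ that $Q$ annihilates. Now
divide its particles into $k$ groups on each side. Identical fermions can be
removed from any group with the same result, so the copy of $Q$ acting on any
one pair of groups also annihilates this vector. One vector of rank $m$ thus
satisfies the constraints of all $k$ channel uses (Lemma~\ref{lem:share}).

For the single-use bound we follow the idea of~\cite{Collins,Wang} and control
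all linear combinations of the products $X_c^*X_{c'}$ by a Haagerup-type
inequality. There the operators approximate free unitaries. Ours must commute
or anticommute exactly, so strong convergence to a free model is not available.
We show instead that random polynomials of high degree satisfy the inequality
with a constant $\Gamma$ that is a small power of $m$
(Proposition~\ref{prop:random}). Every unit vector in $\ker Q$ then has weight
at least $1/(3\Gamma^2)$ beyond its first $m/(4\Gamma^2)$ Schmidt coefficients.
At orders below one, this tail dominates the entropy (Lemma~\ref{lem:entropy}).

For non-integer $p>1$ we use a different mechanism. A random map forces the
optimal input of two uses to be close to a Bell state. A small dephasing
channel placed beside it then converts the failure of the Hardy--Littlewood
majorant property into a violation of \eqref{eq:two}.

\paragraph{Results.}
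The qubit count of a space is the logarithm of its dimension.

\begin{theorem}\label{thm:main}
For all integers $k,t\ge2$ and $r\ge1$ there is a real channel $\Phi$, with at
most $12k^2t^4(r+1)$ input qubits and $6k^2t^4(r+1)$ output qubits, such that
\begin{align}
 \smin p(\Phi^{\otimes k})&\le r\log t &&(0\le p\le\infty),\label{eq:upper}\\
 \smin p(\Phi)&\ge r\log t-\frac{80r\log k+16\log t}{1-p}&&(0\le p<1).
 \label{eq:lower}
\end{align}
\end{theorem}

\begin{corollary}[$k$ uses with the entropy of one]\label{cor:collapse}
Fix $k\ge2$, $p_0\in[0,1)$ and $\varepsilon\in(0,1)$. There are a constant $C$
and arbitrarily large $s$ for which some real channel $\Phi$, with at most $Cs$
input and output qubits, satisfies
\[
 (1-\varepsilon)s\le\smin p(\Phi)\le\smin p(\Phi^{\otimes k})\le s
 \qquad(0\le p\le p_0).
\]
In particular, weak additivity fails at every order $p\in[0,1)$.
\end{corollary}
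\begin{proof}
Fix $t$ with $\log t\ge160\log k/(\varepsilon(1-p_0))$. Take any
$r\ge32/(\varepsilon(1-p_0))$ and put $s=r\log t$. Each of the two error terms
in \eqref{eq:lower} is at most $\varepsilon s/2$. The middle inequality is
Lemma~\ref{lem:monotone}. Finally,
$\sreg p(\Phi)/\smin p(\Phi)\le1/(k(1-\varepsilon))$, and $k$ is arbitrary.
\end{proof}

\begin{remark*}[Scaling of the gap]
For fixed $k,p_0$ and $\varepsilon<1-1/k$, the gap
$k\smin p(\Phi)-\smin p(\Phi^{\otimes k})$ is linear in both the input and the
output qubit counts. As a fraction of $k\smin p(\Phi)$, it approaches
$1-1/k$ when $\varepsilon\to0$. By Lemma~\ref{lem:monotone}, no channel has a
larger fraction. At $p=0$ the corollary is a statement in linear algebra: there
are spaces of complex matrices whose nonzero elements all have rank at least
$m^{1-\varepsilon}$, but whose $k$-th Kronecker power contains a nonzero matrix
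of rank at most $m$.
\end{remark*}

Letting $k$ grow removes almost all of the entropy per use.

\begin{corollary}[Diverging entropy and vanishing rate]\label{cor:separation}
There are real channels $\Phi_r$, $r\ge1$, such that for every $p\in[0,1)$,
\[
 \smin p(\Phi_r)\ge r^3-\frac{96r^2}{1-p}\longrightarrow\infty,\qquad
 \sreg p(\Phi_r)\le r^32^{-r}\longrightarrow0.
\]
\end{corollary}
\begin{proof}
Take $k=2^r$ and $t=2^{r^2}$ in Theorem~\ref{thm:main}, and use \eqref{eq:def}.
\end{proof}

Section~\ref{sec:holevo} converts this into a statement about the
R\'enyi--Holevo quantity of order $p\in(0,1)$. Its single-use value lies
unboundedly far below the noiseless value, while its regularization comes
arbitrarily close to the noiseless value.

\begin{theorem}\label{thm:two}
For every non-integer $p>1$ there is a channel $\Phi$ with
\begin{equation}
 \smin p(\Phi\otimes\Phi)<\smin p(\Phi\otimes\overline\Phi).
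 \label{eq:reverse}
\end{equation}
\end{theorem}

\begin{corollary}[Classification of orders]\label{cor:classification}
Let $p\in[0,\infty]$ and $p\ne1$. Weak additivity holds at order $p$ if and
only if $p>1$. The two-letter property holds at order $p$ if and only if
$p\in\{2,3,\ldots\}\cup\{\infty\}$.
\end{corollary}
\begin{proof}
Both positive statements are from~\cite{CP}. Weak additivity fails for $p<1$ by
Corollary~\ref{cor:collapse}. The same corollary, with $k=4$ and
$\varepsilon=1/4$, gives a real channel with
$\smin p(\Phi^{\otimes4})<2\smin p(\Phi)\le2\smin p(\Phi^{\otimes2})$. This
violates \eqref{eq:two} for $p<1$. For non-integer $p>1$, regrouping the four
factors and using \eqref{eq:reverse} gives
\[
 \smin p\bigl((\Phi\otimes\overline\Phi)^{\otimes2}\bigr)
 \le\smin p(\Phi\otimes\Phi)+\smin p(\overline\Phi\otimes\overline\Phi)
 =2\smin p(\Phi\otimes\Phi)<2\smin p(\Phi\otimes\overline\Phi).\qedhere
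\]
\end{proof}

\paragraph{Related work.}
Leung, Lovitz, Nechita and Wu~\cite{LLNW} proved nonadditivity at every
positive order. Zhen, Zhu, Chen and Wang~\cite{ZZCW} obtained a gap of almost
one bit at all orders simultaneously. Shou and Gorshkov~\cite{SG} extend their
constructive example to large gaps and to orders $p\ge p_0>0$. These are
two-use results. We know of no earlier example, at any order, with
$\sreg p(\Phi)<\frac12\smin p(\Phi)$. The results of~\cite{CP} are used only
in Corollary~\ref{cor:classification}.

Antisymmetric subspaces are a familiar source of nonadditivity~\cite{GHP} and
of entanglement that is shared among many parties~\cite{CSW,Lancien}. A random
nilpotent fermionic polynomial is the supercharge of the $\mathcal N=2$
Sachdev--Ye--Kitaev model~\cite{FGMS}. Our $Q$ is a two-sided version with
small operator Schmidt rank. Norm bounds of the kind in
Lemma~\ref{lem:fermion} go back to Yang~\cite{Yang}; see also~\cite{ACKK}. We
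give a short proof in the style of shadow enumerators~\cite{Rains}.

The random map in Section~\ref{sec:two} is a Gaussian form of the
Hayden--Winter construction~\cite{HW,ASW}, which we analyze by decoupling as
in~\cite{Pisier}. The perturbative computation in Lemma~\ref{lem:phase} is the
classical one for the majorant problem~\cite{Boas}.

\paragraph{Limitations and open questions.}
We prove nothing at $p=1$, and we do not know whether weak additivity holds
there. Our lower bound uses a Schmidt tail of small total weight, which
contributes little to the von Neumann entropy. Consequently the paper makes no
claim about the classical capacity. The constant $C$ in
Corollary~\ref{cor:collapse} grows quickly as $k\to\infty$, $p_0\to1$ or
$\varepsilon\to0$. We do not know whether $s$ can be made close to the number
of output qubits. The gap in Theorem~\ref{thm:two} is not quantified, and both
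constructions are probabilistic.

\section{Kernels whose tensor powers contain a low-rank vector}
\label{sec:kernel}

We write $\norm\cdot$ for the operator norm or the Euclidean norm of a vector,
and $\norm\cdot_q$ for the Schatten $q$-norm of a matrix. For a subspace
$\mathcal S\subset B\otimes E$, let $\Phi_{\mathcal S}$ be the channel that
takes a state supported on $\mathcal S$ to its marginal on $B$. It is real if
$\mathcal S$ has a real orthonormal basis, which we then use as the input basis.
The entropy $\smin p(\Phi_{\mathcal S}^{\otimes k})$ is the least $p$-entropy
of the squared Schmidt coefficients of a unit vector in
$\mathcal S^{\otimes k}$, across the cut $B^{\otimes k}:E^{\otimes k}$.

\subsection{The many-use upper bound}

Let $f_1,\ldots,f_n$ be the annihilation operators on the fermionic Fock space
$\bigoplus_j\Lambda^j\C^n$. They are real matrices in the standard basis. For
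$S=\{a_1<\cdots<a_\ell\}$ put $f_S=f_{a_1}\cdots f_{a_\ell}$. A \emph{form of
degree $\ell$} is an operator $\sum_{|S|=\ell}z_Sf_S$. Two forms of degree
$\ell$ satisfy $XX'=(-1)^\ell X'X$. Let $\vol\in\Lambda^n\C^n$ be the
completely filled state.

Fix integers $k\ge2$, $r\ge1$ and $h\ge r+1$, and set
\begin{equation}
 B=\Lambda^h\C^{kh+r},\qquad E=\Lambda^h\C^{kh+r+1}.
 \label{eq:spaces}
\end{equation}

\begin{lemma}[One vector for $k$ constraints]\label{lem:share}
Let $X_1,\ldots,X_m$ be forms of degree $r$ on $kh+r$ modes, and let
$Y_1,\ldots,Y_m$ be forms of degree $r+1$ on $kh+r+1$ modes. Put
$Q=\sum_cX_c\otimes Y_c$, and assume $Q(\vol\otimes\vol)\ne0$. Let $\mathcal S$
be the kernel of $Q$ on $B\otimes E$. Then $\mathcal S^{\otimes k}$ contains a
nonzero vector of Schmidt rank at most $m$.
\end{lemma}
\begin{proof}
One of $r,r+1$ is odd and the other is even. Hence the summand in
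\[
 Q^2=\sum_{c,c'}X_cX_{c'}\otimes Y_cY_{c'}
\]
changes sign when $c$ and $c'$ are exchanged, and $Q^2=0$.

Identify $\Lambda^j\C^n$ isometrically with the antisymmetric tensors in
$(\C^n)^{\otimes j}$. Grouping tensor legs into $k$ consecutive blocks gives
inclusions
\[
 J:\Lambda^{kh}\C^n\to(\Lambda^h\C^n)^{\otimes k},\qquad
 J':\Lambda^{kh-\ell}\C^n\to
 \Lambda^{h-\ell}\C^n\otimes(\Lambda^h\C^n)^{\otimes(k-1)}.
\]
On $\Lambda^j\C^n$, the operator $f_a$ is $\sqrt j$ times contraction of the
first leg with the basis vector $e_a$. So a form $X$ of degree $\ell$ is
$\sqrt{j!/(j-\ell)!}$ times contraction of the first $\ell$ legs with a tensor
that does not depend on $j$. It follows that
\begin{equation}
 (X\otimes I^{\otimes(k-1)})\,Jv=\beta_\ell\,J'Xv
 \qquad(v\in\Lambda^{kh}\C^n),
 \label{eq:intertwine}
\end{equation}
with a constant $\beta_\ell>0$ that does not depend on $X$ or $v$.

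The vector $Q(\vol\otimes\vol)$ has $kh$ particles on each side. Define
\[
 \psi=(J\otimes J)\,Q(\vol\otimes\vol)
 =\sum_{c=1}^mJX_c\vol\otimes JY_c\vol\ \in\ B^{\otimes k}\otimes E^{\otimes k}.
\]
It is nonzero and has Schmidt rank at most $m$. By \eqref{eq:intertwine},
applying $Q$ to the first copy of $B\otimes E$ gives
\[
 \beta_r\beta_{r+1}(J'\otimes J')\,Q^2(\vol\otimes\vol)=0.
\]
Exchanging two blocks multiplies a vector in the range of $J$ by $(-1)^h$.
Doing so on both sides therefore fixes $\psi$. Hence $Q$ annihilates $\psi$ on
each of the $k$ copies of $B\otimes E$, which means that
$\psi\in\mathcal S^{\otimes k}$.
\end{proof}

\subsection{The single-use lower bound}

We say that operators $X_1,\ldots,X_m:H\to H'$ have \emph{Haagerup constant at
most $\Gamma$} if, for all unit vectors $x,y\in H$,
\begin{equation}
 \sum_{c,c'}\bigl|\bra xX_c^*X_{c'}\ket y-\delta_{cc'}\langle x|y\rangle\bigr|^2
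 \le\Gamma^2.
 \label{eq:haagerup}
\end{equation}
Haagerup's inequality~\cite{Haagerup} gives $\Gamma=3$ for free Haar unitaries.

\begin{lemma}[From the Haagerup constant to entropy]\label{lem:entropy}
Let $\Gamma\ge1$. Suppose that $X_1,\ldots,X_m:B\to B'$ and
$Y_1,\ldots,Y_m:E\to E'$ both have Haagerup constant at most $\Gamma$, and that
$Q=\sum_cX_c\otimes Y_c$ satisfies $\norm Q\le\Gamma\sqrt m$. Then every unit
vector $\Psi\in\ker Q$ has a marginal $\rho$ on $B$ with
\[
 S_p(\rho)\ge\log m-\frac{6+4\log\Gamma}{1-p}\qquad(0\le p<1).
\]
\end{lemma}
\begin{proof}
If $m<64\Gamma^2$, the right side is negative. So assume $m\ge64\Gamma^2$, and
put $R=\lfloor m/(4\Gamma^2)\rfloor$.

We first bound $Q$ from below on vectors of Schmidt rank at most $R$. Let
$\varphi=\sum_{u=1}^R\sqrt{\mu_u}\,x_u\otimes y_u$ be a Schmidt decomposition
of a unit vector. By \eqref{eq:haagerup},
\[
 \bra{x_u}X_c^*X_{c'}\ket{x_v}=\delta_{uv}\delta_{cc'}+P^{uv}_{cc'},\qquad
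 \bra{y_u}Y_c^*Y_{c'}\ket{y_v}=\delta_{uv}\delta_{cc'}+\widetilde P^{uv}_{cc'},
\]
where each $m\times m$ matrix $P^{uv},\widetilde P^{uv}$ has Hilbert--Schmidt
norm at most $\Gamma$. Therefore
\begin{align*}
 \norm{Q\varphi}^2
 &=m+\sum_u\mu_u\bigl(\Tr P^{uu}+\Tr\widetilde P^{uu}\bigr)
 +\sum_{u,v}\sqrt{\mu_u\mu_v}\sum_{c,c'}P^{uv}_{cc'}\widetilde P^{uv}_{cc'}\\
 &\ge m-2\Gamma\sqrt m-R\Gamma^2\ \ge\ m/2.
\end{align*}
Here we used Cauchy--Schwarz and $(\sum_u\sqrt{\mu_u})^2\le R$.

Now let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\rho$,
and let $w=\sum_{u>R}\lambda_u$. Write $\Psi=\Psi_1+\Psi_2$, where $\Psi_1$
consists of the first $R$ Schmidt terms. Since $Q\Psi_1=-Q\Psi_2$,
\[
 \frac m2(1-w)\le\norm{Q\Psi_1}^2=\norm{Q\Psi_2}^2\le\Gamma^2mw.
\]
Thus $w\ge1/(3\Gamma^2)$. For $u>R$ we have
$\lambda_u\le1/(R+1)\le4\Gamma^2/m$, so
\[
 \Tr\rho^p\ge\sum_{u>R}\lambda_u\lambda_u^{p-1}
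 \ge\frac1{3\Gamma^2}\Bigl(\frac m{4\Gamma^2}\Bigr)^{1-p}.
\]
Taking logarithms and dividing by $1-p$ proves the lemma.
\end{proof}

\subsection{Monotonicity and conversion to a Holevo quantity}\label{sec:holevo}

The following standard fact shows that Corollary~\ref{cor:collapse} is optimal.

\begin{lemma}\label{lem:monotone}
For $0\le p<1$ and all channels $\Phi,\Phi'$, we have
$\smin p(\Phi\otimes\Phi')\ge\smin p(\Phi)$.
\end{lemma}
\begin{proof}
Let $\varphi\in B\otimes B'\otimes E\otimes E'$ be the image of a pure input
under the two Stinespring isometries. Expanding $\varphi$ in a basis of $E'$
writes its marginal on $BB'$ as a mixture. By concavity of $\Tr\rho^p$, or
monotonicity of rank if $p=0$, some normalized component has no larger entropy.
This component is a pure state on $BB'E$, so its marginals on $BB'$ and $E$
have equal entropy. Expand it in a basis of $B'$ and repeat the argument for
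the marginal on $E$. The result is a vector in the range of the isometry of
$\Phi$, with entropy at most that of $\varphi$.
\end{proof}

For $0<p<1$, let $D_p(\rho\|\sigma)=(p-1)^{-1}\log\Tr\rho^p\sigma^{1-p}$. The
R\'enyi--Holevo quantity
\[
 \chi_p(T)=\min_\sigma\max_\rho D_p(T(\rho)\|\sigma)
\]
is the quantity that enters the sphere-packing bound on error
exponents~\cite{Dalai}. Given $\Phi$ with output dimension $d$, let $T$ be
Shor's extension~\cite{Shor}. It measures an additional input label and
conjugates the output of $\Phi$ by the corresponding Weyl unitary. Then
\begin{equation}
 \chi_p(T^{\otimes k})=k\log d-\smin p(\Phi^{\otimes k}).
 \label{eq:holevo}
\end{equation}
Indeed, outputs of $T^{\otimes k}$ are mixtures of conjugates of outputs of
$\Phi^{\otimes k}$. So the maximally mixed $\sigma$ gives the upper bound, by
concavity. For the lower bound, fix $\sigma$ and an optimal output $\rho$ of
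$\Phi^{\otimes k}$. The average of $\Tr(W\rho^pW^*\sigma^{1-p})$ over Weyl
unitaries $W$ is
$d^{-k}\Tr\rho^p\Tr\sigma^{1-p}\le d^{k(p-1)}\Tr\rho^p$, and some label does at
least as well as the average.

For the extensions $T_r$ of the channels in Corollary~\ref{cor:separation},
with output dimensions $d_r$, identity \eqref{eq:holevo} gives, for every
$p\in(0,1)$,
\[
 \log d_r-\chi_p(T_r)\longrightarrow\infty,\qquad
 \log d_r-\lim_{k\to\infty}\frac{\chi_p(T_r^{\otimes k})}k\longrightarrow0.
\]

\section{A Haagerup inequality for random fermionic forms}\label{sec:random}

Fix $k,t\ge2$ and $r\ge1$, and put
\begin{equation}
 m=t^r,\qquad h=3kt^4(r+1),\qquad n_*=2kh,\qquad \kappa=k^{r+1},\qquad
 \Gamma=2^{10}\kappa n_*.
 \label{eq:parameters}
\end{equation}

\begin{proposition}\label{prop:random}
There are forms $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_m$ with real coefficients
that satisfy the hypotheses of Lemma~\ref{lem:share}, and whose restrictions to
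the spaces \eqref{eq:spaces} satisfy the hypotheses of
Lemma~\ref{lem:entropy} with the constant $\Gamma$ in \eqref{eq:parameters}.
\end{proposition}

\begin{proof}
Steps 1--3 treat the two families together. Let $\ell\in\{r,r+1\}$,
$n=kh+\ell<n_*$ and $N=\binom h\ell$. Define
\[
 Z_c=N^{-1/2}\sum_{|S|=\ell}g_{cS}f_S\qquad(1\le c\le m),
\]
where the $g_{cS}$ are independent standard real Gaussians. We regard $Z_c$ as
a map from $\Lambda^h\C^n$ to $\Lambda^{h-\ell}\C^n$. Put
$\theta=\sqrt{\kappa n_*}\ge2$. In Steps 2 and 3 all matrices have at most
$d=2^n$ rows and columns, so $\ln(2d)\le n_*$. We use Lemmas~\ref{lem:gauss}
and~\ref{lem:decouple} from Appendix~\ref{app:gauss}.

\subsection{Step 1: two variance bounds}

Counting occupied and empty modes gives
\begin{equation}
 \frac1N\sum_Sf_S^*f_S=I\ \text{ on }\Lambda^h\C^n,\qquad
 \frac1N\sum_Sf_Sf_S^*=\frac{\binom{n-h+\ell}\ell}{\binom h\ell}I\le\kappa I
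 \ \text{ on }\Lambda^{h-\ell}\C^n.
 \label{eq:strong}
\end{equation}
For the inequality, note that $h\ge(k+2)\ell$ implies
$n-h+\ell=(k-1)h+2\ell\le k(h-\ell)$. The ratio of binomial coefficients is
therefore at most $k^\ell$. The first identity in \eqref{eq:strong} shows that
$\E Z_c^*Z_{c'}=\delta_{cc'}I$.

The second bound uses anticommutation. Apply Lemma~\ref{lem:fermion}, together
with $n\le2kh$, $N\ge(h/\ell)^\ell$ and $h/\ell\ge3kt^4$. For every coefficient
vector $z$ we obtain
\begin{equation}
 N^{-1/2}\Bigl\|\sum_Sz_Sf_S\Bigr\|
 \le2\Bigl(\frac{3kh}\ell\Bigr)^{\ell/4}\Bigl(\frac\ell h\Bigr)^{\ell/2}\norm z
 \le2t^{-\ell}\norm z\le\frac2m\norm z.
 \label{eq:weakvar}
\end{equation}
The factor $1/m$ will pay for a supremum over all $m\times m$ coefficient
matrices.

\subsection{Step 2: linear combinations}

Let
\[
 L=\sup_{v\in\R^m,\ \norm v\le1}\Bigl\|\sum_cv_cZ_c\Bigr\|.
\]
Apply Lemma~\ref{lem:gauss} to the matrices $N^{-1/2}v_cf_S$, indexed by pairs
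$(c,S)$. By \eqref{eq:strong} and \eqref{eq:weakvar}, we may take
$\sigma^2=\kappa$, $\sigma_*=2/m$ and $D=m$. Hence
\begin{equation}
 \E L\le4(\theta+2)\le8\theta.
 \label{eq:L}
\end{equation}

\subsection{Step 3: quadratic combinations}

Let
\[
 W=\sup_A\Bigl\|\sum_{c,c'}A_{cc'}Z_c^*Z_{c'}-(\Tr A)I\Bigr\|,
\]
where $A$ ranges over real $m\times m$ matrices with $\norm A_2\le1$. Let
$(Z'_c)$ be an independent copy of $(Z_c)$, with corresponding quantity $L'$.
By Lemma~\ref{lem:decouple},
\[
 \E W\le2\,\E\sup_A\Bigl\|\sum_cZ_c^*U_c(A)\Bigr\|,\qquad
 U_c(A)=\sum_{c'}A_{cc'}Z'_{c'}.
\]
Condition on $(Z'_c)$, and note that $\sum_c\norm{U_c(A)}^2\le L'^2$. The
remaining Gaussian series has coefficients $M_{cS}=N^{-1/2}f_S^*U_c(A)$. By
\eqref{eq:strong},
\[
 \sum_{c,S}M_{cS}^*M_{cS}\le\kappa\sum_cU_c^*U_c\le\kappa L'^2I,\qquad
 \sum_{c,S}M_{cS}M_{cS}^*\le\Bigl\|\sum_cU_cU_c^*\Bigr\|I\le L'^2I.
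\]
For a real unit vector $z=(z_{cS})$, write $z_c=(z_{cS})_S$. Then
\eqref{eq:weakvar} and Cauchy--Schwarz give
\[
 \Bigl\|\sum_{c,S}z_{cS}M_{cS}\Bigr\|
 \le\frac2m\sum_c\norm{z_c}\norm{U_c}\le\frac{2L'}m.
\]
Lemma~\ref{lem:gauss}, with $D=m^2$, bounds the conditional expectation of the
supremum by $4(\theta+2)L'\le8\theta L'$. By \eqref{eq:L},
\begin{equation}
 \E W\le128\,\theta^2.
 \label{eq:W}
\end{equation}
Consider the $m\times m$ matrix whose squared Hilbert--Schmidt norm is the left
side of \eqref{eq:haagerup}. By duality, its real and imaginary parts each have
Hilbert--Schmidt norm at most $W$. So $(Z_c)$ has Haagerup constant at most
$\sqrt2\,W$.

\subsection{Step 4: the norm of \texorpdfstring{$Q$}{Q}}

Let $(X_c)$ and $(Y_c)$ be independent families as above, with $\ell=r$ and
$\ell=r+1$ respectively. Write $W_X,W_Y$ and $L_Y$ for their associated
quantities. Conditionally on $(Y_c)$, the restriction of $Q$ to $B\otimes E$ is
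a Gaussian series with coefficients $N^{-1/2}f_S\otimes Y_c$. Since
$\norm{Y_c}\le L_Y$, both variance sums have norm at most $\kappa mL_Y^2$. The
dimension $d$ now satisfies $\ln(2d)\le2n_*$. Thus \eqref{eq:khintchine} and
\eqref{eq:L} give
\[
 \E\norm{Q|_{B\otimes E}}\le2\theta\sqrt m\,\E L_Y\le16\,\theta^2\sqrt m.
\]
By Markov's inequality and \eqref{eq:W}, with probability at least $1/4$,
\[
 W_X\le512\,\theta^2,\qquad W_Y\le512\,\theta^2,\qquad
 \norm{Q|_{B\otimes E}}\le64\,\theta^2\sqrt m.
\]
Since $\Gamma=1024\,\theta^2$, the hypotheses of Lemma~\ref{lem:entropy} then
hold. Finally, the vectors $f_S\vol\otimes f_T\vol$ are orthonormal. Each
coefficient of $Q(\vol\otimes\vol)$ in this basis is a nonzero polynomial in
the Gaussian variables. Hence $Q(\vol\otimes\vol)\ne0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the forms from Proposition~\ref{prop:random}. Let $\mathcal S$ be the
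kernel of $Q$ on $B\otimes E$, and put $\Phi=\Phi_{\mathcal S}$. The matrix $Q$
is real, so $\Phi$ is real. Both $B$ and $E$ have dimension at most $2^{n_*}$,
and $n_*=6k^2t^4(r+1)$. This gives the qubit counts.

Lemma~\ref{lem:share} shows that $\mathcal S\ne0$ and supplies an output of
$\Phi^{\otimes k}$ of rank at most $m=t^r$. This proves \eqref{eq:upper}.
Lemma~\ref{lem:entropy} proves \eqref{eq:lower}, because
$\Gamma=6\cdot2^{10}k^{r+3}t^4(r+1)$ and hence
\[
 6+4\log\Gamma\le57+4(r+3)\log k+4\log(r+1)+16\log t\le80r\log k+16\log t.
 \qedhere
\]
\end{proof}

\section{Non-integer orders above one}\label{sec:two}

Fix a non-integer $p>1$, and put $j=\lceil p\rceil+1\ge3$. For a completely
positive map $\Theta$, write $\nu(\Theta)=\max_\rho\Tr\Theta(\rho)^p$. By
convexity the maximum is attained on a pure state. We must find a channel with
$\nu(\Phi\otimes\Phi)>\nu(\Phi\otimes\overline\Phi)$. Let
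$\omega_d=d^{-1/2}\sum_xe_x\otimes e_x$ be the Bell vector in dimension $d$,
and let $\Omega_d$ be its projection.

\subsection{A channel with the reversed inequality on the Bell state}

\begin{lemma}\label{lem:phase}
There is a channel $\mathcal D$ on $\C^j$ such that
\[
 P_+:=\Tr\bigl[(\mathcal D\otimes\mathcal D)(\Omega_j)\bigr]^p
 >P_-:=\Tr\bigl[(\mathcal D\otimes\overline{\mathcal D})(\Omega_j)\bigr]^p.
\]
\end{lemma}
\begin{proof}
Let $Z=\operatorname{diag}(e^{2\pi ix/j})_{x\in\mathbb Z_j}$. For small
$\tau>0$ define
\[
 \mathcal D(\rho)=\sum_{x\in\mathbb Z_j}\mu(x)Z^x\rho Z^{-x},\qquad
 \mu(x)=\frac1j\Bigl(1+2\sqrt\tau\cos\Bigl(\frac{2\pi x}j+\frac\pi{2j}\Bigr)\Bigr).
\]
The vectors $(Z^x\otimes I)\omega_j$ are orthonormal, and
$(Z^x\otimes Z^{\pm y})\omega_j=(Z^{x\pm y}\otimes I)\omega_j$. So the nonzero
eigenvalues of the two outputs are the laws of $x+y$ and $x-y$, for independent
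$x,y$ with law $\mu$. These laws are
\[
 x\longmapsto\frac1j\Bigl(1+2\tau\cos\Bigl(\frac{2\pi x}j+\phi\Bigr)\Bigr),
\]
with $\phi=\pi/j$ for the sum and $\phi=0$ for the difference.

Expand the $p$-th power in $\tau$ and sum over $x$. Terms of order less than
$j$ do not depend on $\phi$. The part of order $j$ that depends on $\phi$ is
$2j^{1-p}\binom pj\tau^j\cos(j\phi)$. Hence
\[
 P_+-P_-=-4j^{1-p}\binom pj\tau^j+O(\tau^{j+1}).
\]
Exactly one of the numbers $p,p-1,\ldots,p-j+1$ is negative, and none is zero.
Thus $\binom pj<0$, and $P_+>P_-$ for small $\tau$.
\end{proof}

\subsection{A map that selects the Bell state}

\begin{lemma}\label{lem:filter}
For every $\eta>0$ there are an integer $M$ and a real completely positive map
$\Theta$ with input $\C^j\otimes\C^M$ such that $\norm{\Theta(\rho)}_p\le\eta$
for every state $\rho$, and
\[
 \Bigl|\,\norm{(\Theta\otimes\Theta)(\ket\psi\bra\psi)}_p^{1/2}
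 -|\langle\omega_{jM}|\psi\rangle|\,\Bigr|\le\eta
 \quad\text{for every unit vector }\psi.
\]
\end{lemma}
\begin{proof}
Let $a$ be a large multiple of $j$, and put $K=\lceil a^p\rceil$ and $N=K^4$.
Take independent $N\times N$ matrices $G_{bc}$ whose entries are independent
centered real Gaussians of variance $1/N$. Define
\[
 V=\sum_{b=1}^K\sum_{c=1}^a\ket b\bra c\otimes G_{bc}:\
 \C^a\otimes\C^N\to\C^K\otimes\C^N,\qquad
 \Theta(\rho)=\frac{\Tr_{\C^N}V\rho V^*}{\sqrt{Ka}}.
\]
Thus $M=aN/j$. Put $q=2p/(p-1)$. For a vector $\varphi$ on an output and an
environment, Schatten duality gives
\begin{equation}
 \norm{\Tr_{\rm env}\ket\varphi\bra\varphi}_p^{1/2}
 =\sup_{\norm y_q\le1}\norm{(y\otimes I)\varphi},
 \label{eq:dual}
\end{equation}
where $y$ acts on the output. In particular, the left side is a norm in
$\varphi$.

Below, $y$ ranges over operators on $\C^K\otimes\C^K$ with $\norm y_q\le1$.
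This is a ball of real dimension $D=2K^4$. Since $\norm{I_K\otimes v}_p=
K^{1/p}\norm v_p$, duality shows that both partial traces satisfy
\begin{equation}
 \norm{\Tr_i(y^*y)}_{q/2}\le K^{1/p}\le2a\qquad(i=1,2).
 \label{eq:partial}
\end{equation}
All dimensions are polynomial in $a$, and $C$ denotes constants depending only
on $p$. Define
\[
 L=\sup_y\norm{(y\otimes I)(I_K\otimes V)},\qquad
 \Delta=\sup_y\norm{(y\otimes I)\bigl(V\otimes V-\E[V\otimes V]\bigr)}.
\]
Taking $y=\ket1\bra1\otimes y_0$ shows that
$\norm{(y_0\otimes I)V}\le L\norm{y_0}_q$ for every $y_0$ on $\C^K$.

For $L$, the two variance sums in Lemma~\ref{lem:gauss} are
$\Tr_2(y^*y)\otimes I$ and $a\,yy^*\otimes I$. So we may take $\sigma^2=2a$ and
$\sigma_*=N^{-1/2}$. This gives $\E L\le C\sqrt{a\ln a}$.

For $\Delta$, Lemma~\ref{lem:decouple} replaces the centered square by
$V\otimes V'$, at the cost of a factor two. Here $V'$ is an independent copy of
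$V$, with corresponding quantity $L'$. Condition on $V'$. The two variance sums
of the series $(y\otimes I)(V\otimes V')$ have norms
\[
 \norm{\bigl((\Tr_1y^*y)^{1/2}\otimes I\bigr)V'}^2\le2aL'^2,\qquad
 a\norm{(y\otimes I)(I_K\otimes V')}^2\le aL'^2,
\]
where the first bound uses \eqref{eq:partial}. If $V$ is replaced by an
operator of Hilbert--Schmidt norm $N^{-1/2}$, the product has norm at most
$L'N^{-1/2}$. So we may take $\sigma_*=L'N^{-1/2}$, and Lemma~\ref{lem:gauss}
gives
\[
 \E\Delta\le C\sqrt{a\ln a}\ \E L'\le Ca\ln a.
\]
By Markov's inequality, some realization has $L^2\le Ca\ln a$ and
$\Delta\le Ca\ln a$. Fix it.

Since $\E[G_{bc}\otimes G_{bc}]=\Omega_N$ and distinct blocks are independent,
\[
 \E[V\otimes V]\,\psi=\sqrt{Ka}\,\langle\omega_{aN}|\psi\rangle\,
 \omega_K\otimes\omega_N.
\]
This vector is a product across the cut between outputs and environments. Its
norm \eqref{eq:dual} is therefore $\sqrt{Ka}\,|\langle\omega_{aN}|\psi\rangle|$.
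By the triangle inequality, both quantities in the lemma are at most
$Ca\ln a/\sqrt{Ka}\le Ca^{(1-p)/2}\ln a$. This tends to zero as $a\to\infty$.
\end{proof}

\subsection{Combining the two maps}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For a state $\sigma$ on $\C^j\otimes\C^j$, put
\[
 F(\sigma)=\bra{\omega_j}\sigma\ket{\omega_j},\qquad
 P(\sigma)=\Tr\bigl[(\mathcal D\otimes\overline{\mathcal D})(\sigma)\bigr]^p\le1.
\]
Let $P_0=(P_++P_-)/2$. By continuity there is $\epsilon\in(0,1)$ such that
$F(\sigma)\ge1-\epsilon$ implies $P(\sigma)\le P_0$. If instead
$F(\sigma)<1-\epsilon$, then $F(\sigma)^p+\epsilon P(\sigma)\le1$. In both cases
\begin{equation}
 F(\sigma)^p+\epsilon P(\sigma)\le1+\epsilon P_0.
 \label{eq:penalty}
\end{equation}

Take $\Theta$ from Lemma~\ref{lem:filter}. Let $\mathcal D'$ discard $\C^M$ and
then apply $\mathcal D$. Define a completely positive map with block-diagonal
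output by
\[
 \Phi_0(\rho)=\Theta(\rho)\oplus\epsilon^{1/(2p)}\mathcal D'(\rho).
\]
The output of $\Phi_0\otimes\overline{\Phi_0}$ on a pure input $\psi$ has four
blocks. Let $\sigma$ be the marginal of $\psi$ on the two copies of $\C^j$, so
that $|\langle\omega_{jM}|\psi\rangle|^2\le F(\sigma)$. The two unmixed blocks
contribute at most $(\sqrt{F(\sigma)}+\eta)^{2p}+\epsilon P(\sigma)$ to the
trace of the $p$-th power. A positive operator $\xi$ on $H\otimes\C^j$ satisfies
$\xi\le j\,\xi_H\otimes I$. Since $\mathcal D'$ preserves trace, each mixed
block therefore contributes at most $j^{p+1}\eta^p$. By \eqref{eq:penalty},
\[
 \nu(\Phi_0\otimes\overline{\Phi_0})\le1+\epsilon P_0+o(1)\qquad(\eta\to0).
\]
On the other hand, the Bell input gives
\[
 \nu(\Phi_0\otimes\Phi_0)\ge(1-\eta)^{2p}+\epsilon P_+.
\]
Since $P_+>P_0$, we can fix $\eta$ so that
$\nu(\Phi_0\otimes\Phi_0)>\nu(\Phi_0\otimes\overline{\Phi_0})$.

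It remains to make the map trace-preserving. Choose $c>0$ with
$c\,\Phi_0^*(I)\le I$, and let
\[
 \Phi(\rho)=c\,\Phi_0(\rho)\oplus
 \Tr\bigl[\rho\,(I-c\,\Phi_0^*(I))\bigr]\frac{I_d}d.
\]
This is a channel. In a two-fold product, each of the three new blocks has the
form $\xi\otimes I_d/d$ with $\xi\ge0$ and $\Tr\xi\le1$. Hence
\[
 \nu(\Phi\otimes\overline\Phi)
 \le c^{2p}\nu(\Phi_0\otimes\overline{\Phi_0})+3d^{1-p},\qquad
 \nu(\Phi\otimes\Phi)\ge c^{2p}\nu(\Phi_0\otimes\Phi_0).
\]
For large $d$ this proves \eqref{eq:reverse}.
\end{proof}

\appendix
\section{Gaussian series}\label{app:gauss}

We use two standard estimates. Let $g_1,g_2,\ldots$ be independent standard
real Gaussians. Suppose that finitely many complex matrices $M_i$ have at most
$d$ rows and columns, and that $\sum_iM_i^*M_i$ and $\sum_iM_iM_i^*$ have norm
at most $\sigma^2$. Then~\cite[Theorem~4.1.1]{Tropp}
\begin{equation}
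 \E\Bigl\|\sum_ig_iM_i\Bigr\|\le\sigma\sqrt{2\ln(2d)}.
 \label{eq:khintchine}
\end{equation}
Second, a $\sigma_*$-Lipschitz function $F$ of $(g_i)$ satisfies
$\E e^{\lambda(F-\E F)}\le e^{\lambda^2\sigma_*^2/2}$ for all real
$\lambda$~\cite[Theorem~5.5]{BLM}.

\begin{lemma}\label{lem:gauss}
Let $\mathcal B$ be the unit ball of a real normed space of dimension $D$. Let
$v\mapsto M_i(v)$ be real-linear maps into complex matrices with at most $d$
rows and columns. Suppose that, for every $v\in\mathcal B$ and every real unit
vector $z$,
\[
 \Bigl\|\sum_iM_i(v)^*M_i(v)\Bigr\|\le\sigma^2,\qquad
 \Bigl\|\sum_iM_i(v)M_i(v)^*\Bigr\|\le\sigma^2,\qquad
 \Bigl\|\sum_iz_iM_i(v)\Bigr\|\le\sigma_*.
\]
Then
\[
 \E\sup_{v\in\mathcal B}\Bigl\|\sum_ig_iM_i(v)\Bigr\|
 \le4\bigl(\sigma\sqrt{\ln(2d)}+\sigma_*\sqrt D\bigr).
\]
\end{lemma}
\begin{proof}
A volume comparison gives a $\frac12$-net of $\mathcal B$ with at most $5^D$
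points. By linearity, the supremum is at most twice the maximum over the net.
For each point of the net, the norm is a $\sigma_*$-Lipschitz function of
$(g_i)$ whose mean obeys \eqref{eq:khintchine}. The exponential moment bound
shows that the expected maximum is at most
$\sigma\sqrt{2\ln(2d)}+\sigma_*\sqrt{2D\ln5}$.
\end{proof}

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $g,g'$ be independent standard real Gaussian vectors. Let $\beta$ be a
real-bilinear map into a finite-dimensional space with a seminorm $|\cdot|$.
Then
\[
 \E\,|\beta(g,g)-\E\beta(g,g)|\le2\,\E\,|\beta(g,g')|.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, the left side is at most
$\E|\beta(g,g)-\beta(g',g')|$. The vectors $u=(g+g')/\sqrt2$ and
$u'=(g-g')/\sqrt2$ are again independent standard Gaussians, and
$\beta(g,g)-\beta(g',g')=\beta(u,u')+\beta(u',u)$.
\end{proof}

In Sections~\ref{sec:random} and~\ref{sec:two}, the seminorm is the supremum of
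operator norms over $A$ or over $y$.

\section{The norm of a fermionic form}\label{app:fermion}

\begin{lemma}\label{lem:fermion}
For $1\le\ell\le n$ and all complex coefficients $z=(z_S)_{|S|=\ell}$,
\[
 \Bigl\|\sum_{|S|=\ell}z_Sf_S\Bigr\|
 \le2\Bigl(\frac{en}{2\ell}\Bigr)^{\ell/4}\norm z.
\]
\end{lemma}
\begin{proof}
Write $f_a=(\gamma_{2a-1}+i\gamma_{2a})/2$, where $\gamma_1,\ldots,\gamma_{2n}$
are anticommuting Hermitian unitaries. For $T\subset\{1,\ldots,2n\}$, let
$\gamma_T$ be the ordered product. Fix a unit vector $x$, and put
$m_T=\bra x\gamma_T\ket x$. Since
$\gamma_T^*=(-1)^{|T|(|T|-1)/2}\gamma_T$, we have
\[
 i^{|T|}m_T^2=i^{|T|^2}|m_T|^2.
\]

The operators $\gamma_a\otimes\gamma_a$ are commuting Hermitian unitaries. So
for $u>0$ the product $\prod_{a=1}^{2n}(I+iu\,\gamma_a\otimes\gamma_a)$ has norm
$(1+u^2)^n$. Its expectation in $x\otimes x$ is
\[
 \sum_T(iu)^{|T|}m_T^2
 =\sum_{|T|\text{ even}}u^{|T|}|m_T|^2+i\sum_{|T|\text{ odd}}u^{|T|}|m_T|^2.
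\]
The real and imaginary parts are sums of nonnegative terms, and each is at most
$(1+u^2)^n\le e^{nu^2}$. Choosing $u^2=\ell/(2n)$ gives
\[
 \sum_{|T|=\ell}|m_T|^2\le(2en/\ell)^{\ell/2}.
\]

Each $f_S$ is a sum of $2^\ell$ monomials $\gamma_T$ of degree $\ell$, with
coefficients of modulus $2^{-\ell}$. Different sets $S$ use different monomials.
By Cauchy--Schwarz,
\[
 \Bigl|\bra x\sum_Sz_Sf_S\ket x\Bigr|
 \le2^{-\ell/2}\norm z\,(2en/\ell)^{\ell/4}
 =\Bigl(\frac{en}{2\ell}\Bigr)^{\ell/4}\norm z.
\]
The operator norm is at most twice the numerical radius.
\end{proof}

\end{document}
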